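# The Exact Approximation Threshold for Linearly Weighted, Strongly Convex Bilevel Optimization on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for Riemannian bilevel optimization concern stationary points. We determine how close an efficient algorithm can get to the *global* optimum for the following class. The lower-level objective is affine in the upper variable and strongly convex on a Hadamard manifold, with condition number $\kappa_g>1$. The upper-level objective is nonnegative, jointly convex, and strongly convex in the lower variable, with condition number $\kappa_f$. The best achievable approximation ratio is

$$\alpha=1+\kappa_f\frac{(\kappa_g-1)^2}{4\kappa_g}.$$

A single-loop stochastic gradient method attains this ratio up to a vanishing additive error. Any smaller ratio requires exponentially many queries in the dimension, even with derivatives of all orders, and is NP-hard for quadratic problems over polytopes. Stationarity gives strictly less: for $\kappa_f=1$, it implies a finite ratio only when $\kappa_g<3+2\sqrt2$. We apply the results to approximating a point by Riemannian barycenters.

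## 1 Introduction

We study the global solution of bilevel problems of the form

$$\min_{x\in\mathcal X}\ F(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\operatorname*{argmin}_{y\in\mathcal Y}\ g(x,y),\qquad g(x,y)=g_0(y)+\sum_{i=1}^N x_i\,g_i(y).\tag{P}$$

Here $\mathcal X\subset\mathbb R^N$ is convex and $\mathcal Y$ is a geodesically convex subset of a Hadamard manifold $\mathcal N$. The function $f$ is nonnegative and jointly convex, and both objectives are strongly convex in $y$.

In (P), the upper level chooses the weights of the terms that the lower level minimizes. Data reweighting, tuning of regularization weights, optimization over Pareto sets and barycentric regression all have this form. Although $f$ and $g(x,\cdot)$ are convex, $F$ generally is not.

Dutta, Cheng and Sra (2024) proposed a fully first-order method, RF²SA, for finding stationary points of Riemannian bilevel problems. Their closing discussion raises three topics: the limits of first-order methods relative to second-order ones, the effect of curvature, and the approximation of a matrix by a sparse barycenter. In the last of these, the quantity of interest is the approximation error itself. We therefore take up all three topics for the class (P), measuring an algorithm by the objective value it reaches.

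### 1.1 Related Work

#### Riemannian optimization

Zhang and Sra (2016) obtained global rates for geodesically convex problems, and we use their comparison inequality. Negative curvature can obstruct acceleration (Criscitiello and Boumal, 2022).

Fitting barycentric weights to a target has been studied by Bonneel et al. (2016) and, with sparsity, by Do et al. (2023). Werenski et al. (2022) recover the weights by a convex program when the target is exactly a barycenter. Boukhateb et al. (2026) prove an approximate Carathéodory theorem for barycenters by sampling, in the manner of Maurey. Our sparsification step uses the same idea.

#### Bilevel optimization

Following Kwon et al. (2023), the first-order complexity of finding stationary points has been determined in several Euclidean settings (Gu et al., 2026; Pan and Yang, 2026). For (P) over the simplex, Roy et al. (2023) give stationarity rates and Ivanova and Ablin (2023) describe failures of standard methods. Xiao and Chen (2024) obtain global convergence under Polyak–Łojasiewicz-type conditions, which we do not assume.

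In inverse optimization, exact minimization of the prediction error is NP-hard (Aswani et al., 2018), and the convex suboptimality loss is a standard substitute (Mohajerin Esfahani et al., 2018). If $f$ depends only on $y$ and vanishes at $y_f\in\mathcal Y$, this loss is $g(x,y_f)-\min_y g(x,y)$. Quadratic bounds show that its minimizer has ratio at most $\kappa_f\kappa_g$. This is the best earlier guarantee that we know of, and we know of no earlier matching lower bound.

The closest mathematical predecessor is Zamani, Glineur and Hendrickx (2024). They consider Euclidean functions that share smoothness and strong convexity constants of ratio $\kappa$ and have minimizers in a unit ball. They show that the sum has its minimizer within $\frac12(\sqrt\kappa+1/\sqrt\kappa)$ of the center. This number is $\sqrt\alpha$ at $\kappa_f=1$. Their result is geometric and does not address algorithms or hardness.

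Our update omits the inverse Hessian, as do the heuristics of Luketina et al. (2016) and Fung et al. (2022). A related use of surrogate gradients gives constant-factor guarantees for learning a single neuron (Diakonikolas et al., 2020).

#### Riemannian bilevel optimization

Li and Ma (2024) and Han et al. (2024) estimate Riemannian hypergradients with second-order information. Dutta et al. (2024) approximate them through a Lagrangian whose multiplier tends to infinity. These works allow general dependence on $x$, and their guarantees concern stationarity.

### 1.2 Main Contributions

Let $F^*=\min_{\mathcal X}F$. Define $\theta\in(0,\pi/2)$ and $\alpha$ by

$$\sin\theta=\frac{\kappa_g-1}{\kappa_g+1},\qquad \alpha=1+\kappa_f\tan^2\theta=1+\kappa_f\frac{(\kappa_g-1)^2}{4\kappa_g}.$$

Our upper bound rests on a direction $q(x)$, computable from gradients of $f$ and the $g_i$, such that

$$F(x')\ \ge\ \frac{F(x)}{\alpha}+\langle q(x),x'-x\rangle\qquad\text{for all }x,x'\in\mathcal X.\tag{1.1}$$

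Thus $q$ acts as a global subgradient up to the factor $\alpha$. It is not the hypergradient.

**Theorem 1 (Informal).** *Consider (P) under the assumptions of Section 2.2, with $\kappa_f\ge1$ and $\kappa_g>1$.*

1. *A single-loop first-order method achieves $\mathbb E F(\hat x)\le\alpha F^*+O(K^{-1/4})$ in $K$ stochastic steps.*
2. *Any fixed ratio below $\alpha$ needs $e^{\Omega(n)}$ queries on every $n$-dimensional Hadamard manifold, even if each query returns derivatives of all orders.*
3. *Any fixed ratio below $\alpha$ is NP-hard to achieve, already for Euclidean objectives that are quadratic in $y$, with $\mathcal X$ a polytope.*
4. *When $f$ is half a squared distance, the worst-case ratio of a stationary point is $1/\cos^2 2\theta$ if $\kappa_g<3+2\sqrt2$, and is infinite otherwise. In this case $\alpha=1/\cos^2\theta$.*

The formal statements are in Section 4. They have four consequences for the class (P).

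- **Higher-order information does not improve the ratio.** Gradients attain the threshold, and no local oracle can efficiently pass it.
- **The hypergradient can be the wrong direction.** For $\kappa_g>3+2\sqrt2$, there are instances with $F^*=0$ and a strict local minimum of positive value. Our method, which uses a fixed finite multiplier, drives the objective to zero on them.
- **Curvature affects the threshold only through the condition numbers.** The same constant is optimal in flat and negatively curved spaces.
- **Barycentric regression has a global guarantee.** For curvature in $[-c^2,0]$ and data in a convex set of diameter $D$, the ratio is at most $1+\min\{(cD)^4/36,\ cD/4\}$. Without a diameter bound, every constant ratio is NP-hard for positive definite matrices with the affine-invariant metric.

## 2 Mathematical Background

### 2.1 Facts from Comparison Geometry

Let $\mathcal N$ be complete and simply connected, with sectional curvature in $[-c^2,0]$ and distance $d$. Write $\mathrm{Log}_y=\mathrm{Exp}_y^{-1}$. Let $\mathcal Y\subset\mathcal N$ be compact and geodesically convex, with diameter $D$. Put $\zeta=cD\coth(cD)$, with $\zeta=1$ if $cD=0$.

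The metric projection $\Pi_{\mathcal Y}$ is nonexpansive. The function $\frac12d^2(\cdot,a)$ has gradient $-\mathrm{Log}_ya$ at $y$. Its Hessian is at least $I$ everywhere, and at most $\zeta I$ when $y,a\in\mathcal Y$. We also use

$$\|\mathrm{Log}_ya-\mathrm{Log}_yb\|\le d(a,b)\qquad(y,a,b\in\mathcal N),\tag{2.1}$$

$$d^2(\mathrm{Exp}_yv,a)\le d^2(y,a)-2\langle v,\mathrm{Log}_ya\rangle+\zeta\|v\|^2\qquad(y,a\in\mathcal Y,\ v\in T_y\mathcal N).\tag{2.2}$$

The first is the cosine inequality for nonpositive curvature. The second is due to Zhang and Sra (2016).

Let $\phi$ be differentiable and $\nu$-strongly geodesically convex on $\mathcal Y$, with minimizer $w$ over $\mathcal Y$. Adding the strong convexity inequalities at $y$ and $w$ gives

$$-\langle\operatorname{grad}\phi(y),\mathrm{Log}_yw\rangle\ge\nu\,d^2(y,w)\qquad(y\in\mathcal Y).\tag{2.3}$$

If $w'$ minimizes another differentiable function $\phi'$ over $\mathcal Y$, then $\langle\operatorname{grad}\phi'(w'),\mathrm{Log}_{w'}w\rangle\ge0$. Together with (2.3), this yields

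$$d(w,w')\le\nu^{-1}\|\operatorname{grad}\phi(w')-\operatorname{grad}\phi'(w')\|.\tag{2.4}$$

### 2.2 Definitions and Assumptions

The set $\mathcal X$ is nonempty, compact and convex. All functions are $C^2$ on a neighborhood of their domains.

**Assumption 1 (Lower level).** The function $g$ is affine in $x$, as in (P). There are constants $0<\mu_g<l_g$ such that $\mu_gI\preceq\operatorname{Hess}_yg\preceq l_gI$ on $\mathcal X\times\mathcal Y$. For each $x\in\mathcal X$, we have $\operatorname{grad}_yg(x,y^*(x))=0$.

The last condition says that $\mathcal Y$ only localizes the problem. Localization is needed even for squared distances in hyperbolic space, whose Hessians are unbounded.

**Assumption 2 (Upper level).** There are constants $0<\mu_f\le l_f$ such that, on $\mathcal X\times\mathcal Y$,

$$f(x',y')\ge f(x,y)+\langle\nabla_xf(x,y),x'-x\rangle+\langle\operatorname{grad}_yf(x,y),\mathrm{Log}_yy'\rangle+\tfrac{\mu_f}2d^2(y,y'),\tag{2.5}$$

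$$\|\operatorname{grad}_yf(x,y)\|^2\le2l_f\,f(x,y).\tag{2.6}$$

Condition (2.6) holds whenever $f(x,\cdot)$ is nonnegative and $l_f$-smooth on $\mathcal N$. For a target $X\in\mathcal Y$, the function $f=\frac12d^2(\cdot,X)$ satisfies Assumption 2 with $\mu_f=l_f=1$.

Define $J(z):\mathbb R^N\to T_z\mathcal N$ by $J(z)\xi=\sum_i\xi_i\operatorname{grad}g_i(z)$. Its adjoint, $J(z)^\top u=(\langle\operatorname{grad}g_i(z),u\rangle)_i$, involves only gradients of the components.

**Assumption 3 (Gradient access).** We can draw fresh unbiased estimates of $\nabla_xf$, $\operatorname{grad}_yf$ and $\operatorname{grad}_yg$ with variance at most $\sigma^2$, and of $J(z)^\top u$ with variance at most $\sigma^2\|u\|^2$.

**Definition 1.** A *local query* at $(x,y)$ returns the germs of $f,g_0,\dots,g_N$ at that point, and hence all their derivatives. A point $x\in\mathcal X$ is *stationary* if $F'(x;x'-x)\ge0$ for all $x'\in\mathcal X$.

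**Notation.** Put $\kappa_f=l_f/\mu_f$, $\kappa_g=l_g/\mu_g$ and $m=(l_g+\mu_g)/2$. Let $M$ bound the diameter of $\mathcal X$, the norm of $J$ on $\mathcal Y$, and the operator norms of the first two derivatives of $f$ on $\mathcal X\times\mathcal Y$. The symbol $O_P(\cdot)$ hides a polynomial in

$$M,\ D,\ \zeta,\ \sigma,\ l_f,\ l_g,\ \mu_f^{-1},\ \mu_g^{-1},\ (l_g-\mu_g)^{-1},$$

with no other dependence on the dimensions.

### 2.3 The Two Rotations in the Hypergradient

Fix $x'\in\mathcal X$ and $z\in\mathcal Y$, and put $e=\mathrm{Log}_zy^*(x')$. Let $P_t$ be parallel transport along $t\mapsto\mathrm{Exp}_z(te)$. The gradient of $g(x',\cdot)$ vanishes at $t=1$, so

$$\operatorname{grad}_yg(x',z)=-\bar He,\qquad\bar H=\int_0^1P_t^{-1}\operatorname{Hess}_yg\big(x',\mathrm{Exp}_z(te)\big)P_t\,dt,\qquad\|\bar H-mI\|\le m\sin\theta.\tag{2.7}$$

An operator satisfying this norm bound turns every vector through an angle of at most $\theta$, and so does its inverse.

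Now let $z=y^*(x)$ and $H=\operatorname{Hess}_yg(x,z)$. Since $g$ is affine in $x$, the implicit function theorem gives

$$\mathrm Dy^*(x)[x'-x]=-H^{-1}\operatorname{grad}_yg(x',z)=H^{-1}\bar He.\tag{2.8}$$

The hypergradient therefore sees the direction $e$ toward a better solution only after two rotations. The first, by $\bar H$, is inherent in the problem. The second, by $H^{-1}$, can be avoided.

## 3 Algorithm Design and Step Sizes

### 3.1 Algorithm

RF²SA works with the Lagrangian $f(x,y)+\lambda(g(x,y)-g(x,z))$, where $z$ tracks $y^*(x)$ and $\lambda\to\infty$. We keep its three sequences and make three changes. The penalty on $y$ becomes a squared distance to $z$. The differences $g_i(y)-g_i(z)$ in the $x$-update are linearized at $z$. Finally, the parameters are fixed at

$$\tau=\frac{\tan^2\theta}{\mu_f},\qquad\lambda=\frac{\mu_f}{m\sin^2\theta}.$$

Define

$$f_\tau(x,z)=\min_{y\in\mathcal Y}\Big\{f(x,y)+\frac{d^2(y,z)}{2\tau}\Big\},\qquad q(x,y,z)=\nabla_xf(x,y)+\lambda J(z)^\top\mathrm{Log}_zy,$$

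and let $p(x,z)$ be the minimizer in the definition of $f_\tau$.

> **Algorithm 1.**
> **Input:** step sizes $\eta,\gamma>0$; initial points $x_0\in\mathcal X$ and $y_0,z_0\in\mathcal Y$.
>
> For $k=0,\dots,K-1$:
> 1. Using Assumption 3, form unbiased estimates
>    - $h_z^k$ of $\operatorname{grad}_yg(x_k,z_k)$,
>    - $h_y^k$ of $\operatorname{grad}_yf(x_k,y_k)-\tau^{-1}\mathrm{Log}_{y_k}z_k$,
>    - $h_x^k$ of $q(x_k,y_k,z_k)$.
> 2. $z_{k+1}=\Pi_{\mathcal Y}\,\mathrm{Exp}_{z_k}(-\gamma h_z^k)$.
> 3. $y_{k+1}=\Pi_{\mathcal Y}\,\mathrm{Exp}_{y_k}(-\gamma h_y^k)$.
> 4. $x_{k+1}=\Pi_{\mathcal X}(x_k-\eta h_x^k)$.
>
> **Output:** $\hat x$ drawn uniformly from $x_0,\dots,x_{K-1}$.

**Lemma 1.** *Under Assumptions 1 and 2, let $x,x'\in\mathcal X$, $z\in\mathcal Y$ and $p=p(x,z)$. Then*

$$F(x')\ge f_\tau(x,z)+\langle q(x,p,z),x'-x\rangle+\lambda\langle\operatorname{grad}_yg(x,z),\mathrm{Log}_zp\rangle,\tag{3.1}$$

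$$f(x,z)\le\alpha f_\tau(x,z).\tag{3.2}$$

At $z=y^*(x)$, the last term of (3.1) vanishes and we obtain (1.1). No curvature constant appears in the lemma.

### 3.2 Choosing the Step Sizes

The variable $x$ must move slowly enough for $z$ to track $y^*(x)$ and for $y$ to track $\bar p(x):=p(x,y^*(x))$. Set

$$\nu=\min\{\mu_g,1/\tau\},\qquad\ell=\max\{l_g,\ M+\zeta/\tau\},\qquad\gamma_0=\frac{\nu}{6\zeta\ell^2},$$

$$\omega=\sup_{x\in\mathcal X}\big\|\operatorname{grad}_yf(x,\bar p(x))-\tau^{-1}\mathrm{Log}_{\bar p(x)}y^*(x)\big\|.$$

We always have $\omega\le M+D/\tau$. Moreover, $\omega=0$ when the constraint $\mathcal Y$ is inactive at every $\bar p(x)$. This is so for $f=\frac12d^2(\cdot,X)$, because the unconstrained minimizer lies on the geodesic from $y^*(x)$ to $X$.

**Lemma 2.** *Under Assumptions 1–3, let $\gamma\le\gamma_0$. Put $a_k=d(z_k,y^*(x_k))$ and $b_k=d(y_k,\bar p(x_k))$. Then*

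$$\frac1K\sum_{k=0}^{K-1}\mathbb E[a_k^2+b_k^2]\le O_P(1)\Big(\frac1{\gamma K}+\frac{\eta^2}{\gamma^2}+\gamma(\sigma^2+\omega^2)\Big).$$

## 4 Non-Asymptotic Analysis and Lower Bounds

### Convergence results

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 with $\gamma\le\gamma_0$ satisfies, from any initialization,*

$$\mathbb EF(\hat x)\le\alpha F^*+O_P(1)\Big(\frac1{\eta K}+\frac1{\sqrt{\gamma K}}+\frac\eta\gamma+(\sigma+\omega)\sqrt\gamma\Big).$$

**Corollary 3.** *In the setting of Theorem 2:*

*(a) The choice $\gamma=\gamma_0K^{-1/2}$, $\eta=K^{-3/4}$ gives $\mathbb EF(\hat x)\le\alpha F^*+O_P(K^{-1/4})$.*

*(b) If $\sigma=\omega=0$, the choice $\gamma=\gamma_0$, $\eta=K^{-1/2}$ gives $\mathbb EF(\hat x)\le\alpha F^*+O_P(K^{-1/2})$.*

The proofs are in Appendix B. They do not require Lipschitz Hessians.

### Optimality of the ratio

In the next two theorems, fix $\kappa_f\ge1$, $\kappa_g>1$ and $\epsilon\in(0,\alpha-1]$. All instances satisfy Assumptions 1 and 2 with these condition numbers. The proofs are in Appendix C.

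**Theorem 4 (Query lower bound).** *There is $\delta>0$ with the following property. For every $n$ and every randomized algorithm that makes at most $T$ local queries, there is a $C^\infty$ instance on $\mathbb R^{n+1}$, with $M$ and $D$ independent of $n$, on which the output satisfies*

$$\Pr\big[F(\hat x)\le(\alpha-\epsilon)F^*+\delta\big]\le(T+1)\,e^{-n\delta^2/2}.$$

*The bound also holds with $\mathcal X$ the probability simplex on $2n$ components, and with $M,D$ polynomial in $n$. If the additive $\delta$ is omitted, it holds for instances on any prescribed Hadamard manifold of dimension $n+1$.*

**Theorem 5 (NP-hardness).** *It is NP-hard to find $x\in\mathcal X$ with $F(x)\le(\alpha-\epsilon)F^*+1$. This holds for Euclidean instances with rational data in which $f$ and the $g_i$ are quadratics in $y$, the polytope $\mathcal X$ is given by linear constraints, and $M,D$ are polynomial in the input size.*

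### What stationarity guarantees

**Theorem 6.** *Let Assumption 1 hold, and let $f=\frac12d^2(\cdot,X)$ with $X\in\mathcal Y$.*

*(a) If $\kappa_g<3+2\sqrt2$, every stationary point satisfies $F(x)\le F^*/\cos^22\theta$.*

*(b) If $\kappa_g\le3+2\sqrt2$, there are instances with strict local minima whose ratios approach $1/\cos^22\theta$. This limit is $+\infty$ at equality.*

*(c) If $\kappa_g>3+2\sqrt2$, there is an instance with $F^*=0$ and a strict local minimum of positive value.*

*The instances in (b) and (c) are mixtures of two quadratics in the plane.*

For example, at $\kappa_g=6$ a local minimum may have infinite ratio, whereas Algorithm 1 has ratio $49/24$.

### Approximation by barycenters

Given $A_1,\dots,A_N,X\in\mathcal Y$ and weights $x$ in the simplex $\Delta_N$, let

$$\mathrm{Bar}(x)=\operatorname*{argmin}_{Y}\ \tfrac12\sum_ix_i\,d^2(Y,A_i),\qquad F(x)=\tfrac12d^2(X,\mathrm{Bar}(x)).$$

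**Corollary 7.** *Suppose $cD>0$. Then Corollary 3(b) applies with exact gradients, and*

$$\alpha=\frac{(\zeta+1)^2}{4\zeta}\le1+\min\Big\{\frac{(cD)^4}{36},\ \frac{cD}4\Big\}.$$

*Let $\tilde x$ be the empirical distribution of $k$ independent indices drawn from $\hat x$. Then $\tilde x$ is $k$-sparse, and*

$$\Big(\mathbb E\,d^2(X,\mathrm{Bar}(\tilde x))\Big)^{1/2}\le\sqrt\alpha\,\min_{x\in\Delta_N}d(X,\mathrm{Bar}(x))+\frac D{\sqrt k}+O_P(K^{-1/4}).$$

This covers positive definite matrices with the affine-invariant distance $\|\log(A^{-1/2}BA^{-1/2})\|_F$, for which $c^2=1/2$. In flat space, minimizing $F$ is a convex quadratic program. The next theorem shows that some loss from curvature is unavoidable, even without sparsity.

**Theorem 8.** *For every constant $C\ge1$, the following is NP-hard. Given rational positive definite matrices $A_1,\dots,A_N,X$, find $x\in\Delta_N$ with $F(x)\le CF^*$ for the affine-invariant distance.*

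Theorem 6, Corollary 7 and Theorem 8 are proved in Appendix D.

## 5 Limitations and Future Work

Some restriction on the dependence on $x$ is necessary. The choice $g=\frac12(y-\varphi(x))^2$, $f=\frac12y^2$ gives $F=\frac12\varphi^2$ for an arbitrary smooth $\varphi$. Theorem 4 also shows that the dependence on $\kappa_f$ cannot be removed when $\kappa_g>1$.

Our upper bound uses nonpositive curvature, so it does not cover the Bures–Wasserstein metric or compact manifolds. Algorithm 1 needs the problem constants, and we do not claim that its additive rates are optimal.

Theorem 5 uses a general polytope, so the threshold for explicit quadratics over the simplex remains open. Barycenters are a special subclass of (P), and we have not shown that the constant in Corollary 7 is optimal within it.

## 6 Conclusion

For linearly weighted, strongly convex bilevel problems on Hadamard manifolds that satisfy our assumptions, efficient global optimization is possible up to the factor $1+\kappa_f(\kappa_g-1)^2/(4\kappa_g)$ and no further. Gradients and a fixed multiplier attain this factor. In the worst case, exact stationarity does not.

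# Appendix

| Symbol | Meaning | Value |
|---|---|---|
| $m$ | Midpoint of the lower-level spectrum | $(l_g+\mu_g)/2$ |
| $s$ | Relative half-width of that spectrum | $\sin\theta$ |
| $\tau$ | Proximal parameter | $\tan^2\theta/\mu_f$ |
| $\lambda$ | Multiplier | $1/(\tau m\cos^2\theta)$ |
| $\alpha$ | Approximation ratio | $1+\tau l_f$ |
| $r$ | Displacement in the hard instances | $\kappa_f\tan\theta/\alpha$ |

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

Put $y'=y^*(x')$, $u=\mathrm{Log}_zp$ and $e=\mathrm{Log}_zy'$. Optimality of $p$ over $\mathcal Y$, followed by (2.1) at the base point $p$, gives

$$\langle\operatorname{grad}_yf(x,p),\mathrm{Log}_py'\rangle\ge\frac1\tau\langle\mathrm{Log}_pz,\mathrm{Log}_py'\rangle\ge\frac{\|u\|^2+d^2(p,y')-\|e\|^2}{2\tau}.$$

Insert this into (2.5) at $(x,p)$. Since $1+\mu_f\tau=1/\cos^2\theta$, we obtain

$$F(x')\ge f_\tau(x,z)+\langle\nabla_xf(x,p),x'-x\rangle+\frac{d^2(p,y')-\cos^2\theta\,\|e\|^2}{2\tau\cos^2\theta}.$$

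Now apply (2.1) at the base point $z$, the arithmetic–geometric mean inequality, and (2.7):

$$\begin{aligned}d^2(p,y')-\cos^2\theta\,\|e\|^2&\ge\|u\|^2-2\langle u,e\rangle+s^2\|e\|^2\\&\ge2s\|u\|\|e\|-2\langle u,e\rangle\\&\ge\frac2m\langle\operatorname{grad}_yg(x',z),u\rangle.\end{aligned}$$

Therefore

$$F(x')\ge f_\tau(x,z)+\langle\nabla_xf(x,p),x'-x\rangle+\lambda\langle\operatorname{grad}_yg(x',z),u\rangle.$$

Substituting $\operatorname{grad}_yg(x',z)=\operatorname{grad}_yg(x,z)+J(z)(x'-x)$ proves (3.1).

By (2.6), $f\ge0$, and for each $\delta>0$ the function $\sqrt{f(x,\cdot)+\delta}$ is $\sqrt{l_f/2}$-Lipschitz on $\mathcal Y$. Letting $\delta\to0$ and applying Cauchy–Schwarz gives

$$\sqrt{f(x,z)}\le\sqrt{f(x,p)}+\sqrt{l_f/2}\,\|u\|\le\sqrt{1+\tau l_f}\,\sqrt{f(x,p)+\|u\|^2/(2\tau)}.$$

Squaring proves (3.2). ∎

### A.2 Proof of Lemma 2

**Movement of the targets.** Inequalities (2.4) and (2.1) give

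$$d(y^*(x),y^*(x'))\le\frac M{\mu_g}\|x-x'\|,\qquad d(p(x,z),p(x',z'))\le\tau M\|x-x'\|+d(z,z').\tag{A.1}$$

Thus $y^*$ and $\bar p$ are $O_P(1)$-Lipschitz. Since $\mathbb E\|h_x^k\|^2=O_P(1)$, the mean squared movement of each target in one iteration is $O_P(\eta^2)$.

**A common recursion.** Write $\mathbb E_k$ for expectation conditional on the history before iteration $k$. Both inner updates have the form

$$w_{k+1}=\Pi_{\mathcal Y}\mathrm{Exp}_{w_k}(-\gamma h_k),\qquad\mathbb E_kh_k=\operatorname{grad}\phi_k(w_k)+e_k,$$

with conditional variance at most $\sigma^2$.

- For $w=z$, take $\phi_k=g(x_k,\cdot)$ and $e_k=0$.
- For $w=y$, take $\phi_k=f(x_k,\cdot)+d^2(\cdot,y^*(x_k))/(2\tau)$. Then $\|e_k\|\le a_k/\tau$ by (2.1).

In both cases, $\phi_k$ is $\nu$-strongly convex on $\mathcal Y$ and has Hessian norm at most $\ell$. At its minimizer $w_k^*$ over $\mathcal Y$, its gradient has norm at most $\omega$.

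Let $r_k=d(w_k,w_k^*)$. By (2.2) and (2.3),

$$\mathbb E_kd^2(w_{k+1},w_k^*)\le(1-2\gamma\nu)r_k^2+2\gamma\|e_k\|r_k+\zeta\gamma^2\big(3\ell^2r_k^2+3\omega^2+3\|e_k\|^2+\sigma^2\big).$$

Using $2\|e_k\|r_k\le\frac\nu2r_k^2+\frac2\nu\|e_k\|^2$ and $\gamma\le\gamma_0$, the right side is at most

$$(1-\gamma\nu)r_k^2+\frac{3\gamma}\nu\|e_k\|^2+3\zeta\gamma^2(\sigma^2+\omega^2).$$

Young's inequality also gives

$$r_{k+1}^2\le\Big(1+\frac{\gamma\nu}2\Big)d^2(w_{k+1},w_k^*)+\Big(1+\frac2{\gamma\nu}\Big)d^2(w_k^*,w_{k+1}^*).$$

Since $\gamma\nu\le1$, these bounds combine to

$$\mathbb Er_{k+1}^2\le\Big(1-\frac{\gamma\nu}2\Big)\mathbb Er_k^2+O_P(1)\Big(\gamma\,\mathbb E\|e_k\|^2+\gamma^2(\sigma^2+\omega^2)+\frac{\eta^2}\gamma\Big).$$

Sum over $k$, use $r_0\le D$, and divide by $K\gamma\nu/2$. For $w=z$, this proves the claimed bound on $a_k$. For $w=y$, substituting that bound for the terms $\mathbb E\|e_k\|^2$ proves the bound on $b_k$. ∎

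## B Proofs of Theorem 2 and Corollary 3

Let $x^*$ minimize $F$. Put $p_k=p(x_k,z_k)$ and $q_k=q(x_k,y_k,z_k)$. We use four estimates:

- $d(y_k,p_k)\le a_k+b_k$, by (A.1).
- $q$ is $(1+\lambda)M$-Lipschitz in its second argument, by (2.1).
- $\|\operatorname{grad}_yg(x_k,z_k)\|\le l_ga_k$.
- $F(x_k)\le f(x_k,z_k)+Ma_k$.

Lemma 1 at $(x_k,z_k)$, with $x'=x^*$, therefore gives

$$F(x_k)\le\alpha F^*+\alpha\langle q_k,x_k-x^*\rangle+O_P(1)(a_k+b_k).\tag{B.1}$$

Because $\Pi_{\mathcal X}$ is nonexpansive,

$$\mathbb E_k\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\eta\langle q_k,x_k-x^*\rangle+O_P(\eta^2).$$

Telescoping yields

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\langle q_k,x_k-x^*\rangle\le\frac{M^2}{2\eta K}+O_P(\eta).$$

Average (B.1), and bound its last term by Lemma 2 and Cauchy–Schwarz. The term $O_P(\eta)$ is absorbed into $O_P(\eta/\gamma)$ because $\gamma\le1/\mu_g$. This proves Theorem 2. Corollary 3 follows by substituting the step sizes. ∎

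## C Proofs of Theorems 4 and 5

Normalize $\mu_f=m=1$, so that lower-level Hessians must have spectrum in $[1-s,1+s]$. Both constructions use the loss

$$f_0(t,w)=\tfrac12\big(\kappa_ft^2+\|w\|^2\big).$$

With $r=\kappa_f\tan\theta/\alpha$, we have $1-r\tan\theta=1/\alpha$. Hence, for every unit vector $u$ and every $w$,

$$f_0(1-r\tan\theta,\ ru)=\frac{\kappa_f}{2\alpha},\qquad f_0(1,w)\ge\frac{\kappa_f}2.\tag{C.1}$$

In this appendix, constants in $O(\cdot)$ depend only on $\kappa_f$ and $\kappa_g$.

### C.1 Proof of Theorem 4

We hide a branch of lower-level solutions in a random direction. Hiding a direction is a classical technique (Nemirovski and Yudin, 1983). The main task here is to give the branch the extremal slope $\tan\theta$ within the Hessian bounds.

**A planar function.** Let $\mathcal C\subset\mathbb R^2$ be the convex cone of vectors with polar angle in $[-\beta,\beta]$, where $\beta=\pi/4+\theta/2<\pi/2$. Define

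$$\psi(a)=\tfrac12\|a\|^2-\operatorname{dist}^2(a,\mathcal C),\qquad a=(t,v).$$

Its gradient is the reflection $2\Pi_{\mathcal C}-I$, which is $1$-Lipschitz and vanishes at $0$. By symmetry, $\partial_v\psi(t,0)=0$.

The point $(-r\tan\theta,r)$ has length $r/\cos\theta$ and polar angle $2\beta$. It projects onto the boundary ray at angle $\beta$, so its reflection has angle $0$:

$$\nabla\psi(-r\tan\theta,\ r)=(r/\cos\theta,\ 0).\tag{C.2}$$

Fix $\delta\in(0,1)$. Since $\partial_v\psi(t,0)=0$, the function $(t,v)\mapsto\psi(t,(v-\delta)_+)$ has gradient $(\nabla\psi)(t,(v-\delta)_+)$, which is $1$-Lipschitz. Convolve this function with a smooth probability density supported in the disc of radius $\delta$. The result $\Psi$ is $C^\infty$ and satisfies

$$\|\nabla^2\Psi\|\le1,\qquad\Psi(t,v)=\Psi(t,0)\ \text{ for }v\le0,\qquad\|\nabla\Psi(t,v)-\nabla\psi(t,v_+)\|\le2\delta.\tag{C.3}$$

The first two properties imply $|\partial_v\Psi(t,v)|\le v_+$.

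**The instances.** Write $y=(t,w)\in\mathbb R\times\mathbb R^n$. Let $f=f_0$, and let $\mathcal X\subset\mathbb R^n$ be the ball of radius $r$. For a unit vector $u\in\mathbb R^n$, define

$$v_u(w)=\langle u,w\rangle-\delta\sqrt{1+\|w\|^2},$$

$$g^u(x,y)=\tfrac12(t-1)^2+\tfrac12\|w\|^2+\frac s{1+4\delta}\Psi\big(t-1,v_u(w)\big)-\langle x,w\rangle.$$

We have $\|\nabla v_u\|\le1+\delta$, $\|\nabla^2v_u\|\le\delta/\sqrt{1+\|w\|^2}$ and $(v_u)_+\le\|w\|$. By the chain rule, the Hessian of $\Psi(t-1,v_u(w))$ has norm at most

$$(1+\delta)^2+\delta<1+4\delta.$$

So $g^u$ satisfies the Hessian bounds everywhere, with uniform slack.

The gradient of $g^u(x,\cdot)$ at $(1,0)$ has norm at most $\|x\|+2\delta$. Its minimizer therefore lies within $(\|x\|+2\delta)/(1-s)$ of that point. Take $\mathcal Y$ to be a ball about the origin containing all these minimizers. Both $D$ and $M$ can be chosen independently of $n$ and $u$.

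**The hidden solution.** Take $x=ru$ and $\bar y=(1-r\tan\theta,ru)$, so that $v_u(ru)=r+O(\delta)$. By (C.2) and (C.3),

$$\partial_tg^u(x,\bar y)=-r\tan\theta+\frac{sr}{\cos\theta}+O(\delta)=O(\delta),\qquad\|\nabla_wg^u(x,\bar y)\|=O(\delta).$$

Strong convexity gives $\|y^*(ru)-\bar y\|=O(\delta)$. By (C.1),

$$F^*\le\frac{\kappa_f}{2\alpha}+O(\delta).\tag{C.4}$$

**Indistinguishability.** Define $g^{\rm ref}$ by replacing $\Psi(t-1,v_u(w))$ with $\Psi(t-1,0)$. Its minimizer is $(t_0,x)$, where $t_0=1+O(\delta)$ does not depend on $x$. The functions $g^u$ and $g^{\rm ref}$ agree on the open set $\{v_u(w)<0\}$.

For fixed $w$ and uniformly random $u$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives

$$\Pr[v_u(w)\ge0]\le e^{-n\delta^2/2}.$$

Fix the algorithm's random seed and run it on $g^{\rm ref}$. Let $w_1,\dots,w_T$ be the $w$-components of its queries, and let $\hat x$ be its output. These do not depend on $u$. With probability at least $1-(T+1)e^{-n\delta^2/2}$, the function $v_u$ is negative at all of $w_1,\dots,w_T,\hat x$.

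On this event, induction on the queries shows that the run on $g^u$ is identical. Moreover, $(t_0,\hat x)$ is a critical point of $g^u(\hat x,\cdot)$ and hence its minimizer. Thus

$$F(\hat x)\ge\frac{\kappa_f}2-O(\delta).$$

By (C.4), this exceeds $(\alpha-\epsilon)F^*+\delta$ once $\delta$ is small in terms of $\epsilon$, $\kappa_f$ and $\kappa_g$. Averaging over the seed shows that the probability bound holds for some fixed $u$.

**The simplex.** The argument needs only that $\mathcal X$ contain the ball of radius $r$. We may take the convex hull of the $2n$ points $\pm r\sqrt n\,e_i$ and enlarge $\mathcal Y$ accordingly. Parametrizing this hull by convex weights gives an instance over $\Delta_{2n}$ with components $g^u(\pm r\sqrt n\,e_i,\cdot)$.

**Other manifolds.** Fix $o\in\mathcal N$. Transfer the instances through the diffeomorphism $y\mapsto\mathrm{Exp}_o(\varrho y)$, and multiply both objectives by $\varrho^2$. This preserves critical points, ratios of objective values and indistinguishability. The set $\mathcal Y$ becomes a geodesic ball.

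As $\varrho\to0$, the pulled-back metric divided by $\varrho^2$ converges to the Euclidean metric in $C^1$ on $\mathcal Y$. The gradients of $g^u$ are bounded there uniformly in $u$ and $x$, so the Riemannian Hessians converge uniformly to the Euclidean ones. The slack noted above gives Assumption 1 for small $\varrho$.

If $\kappa_f=1$, the transferred upper objective is exactly $\frac12d^2(\cdot,o)$. If $\kappa_f>1$, carry out the construction with a slightly smaller $\kappa_f$ and with $\epsilon/2$ in place of $\epsilon$. The same convergence then gives Assumption 2 with condition number $\kappa_f$. ∎

### C.2 Proof of Theorem 5

By continuity of $\alpha$, we may slightly decrease $\theta$, $\kappa_f$ and $\epsilon$, where necessary, so that $\sin\theta$, $\cos\theta$ and $\kappa_f$ are rational.

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with a map $\pi_e:[Q]\to[Q]$ on each edge. A labeling $L$ satisfies $e=(a,b)$ if $\pi_e(L(a))=L(b)$. For every $\delta>0$ there is a constant $Q$ for which it is NP-hard to distinguish the following cases:

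- **Yes:** some labeling satisfies every edge.
- **No:** no labeling satisfies more than a $\delta$ fraction of the edges.

**The polytope.** This step is a form of the hardness of norm maximization over polytopes; compare Brieden (2002). Let $\mathcal X$ consist of families of distributions $x_a\in\Delta_Q$, one per vertex, such that $(\pi_e)_\#x_a=x_b$ on each edge $e=(a,b)$. If $\mathcal X$ is empty, which linear programming detects, the answer is No.

For each pair $j=(e,\varsigma)$ with $e=(a,b)$ and $\varsigma\in\{\pm1\}^Q$, put

$$\xi_j(x)=\langle\varsigma,x_b\rangle\in[-1,1].$$

Let $n$ be the number of pairs. By duplicating all edges, we may assume $n$ exceeds any given constant.

In the Yes case, the point masses of a satisfying labeling give $\xi_j\in\{\pm1\}$ for all $j$. In the No case, every $x\in\mathcal X$ satisfies

$$\frac1n\sum_j\xi_j(x)^2=\mathbb E_e\|x_b\|^2=\mathbb E_e\langle(\pi_e)_\#x_a,x_b\rangle\le\delta.\tag{C.5}$$

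The last expectation is the expected fraction of satisfied edges when labels are drawn independently from $x$.

**The quadratics.** For $\xi\in[-1,1]$ and $y=(t,w)\in\mathbb R^2$, define

$$H_\xi=I+s\begin{pmatrix}-\sin\theta&\xi\cos\theta\\\xi\cos\theta&\sin\theta\end{pmatrix},\qquad G_\xi(y)=\tfrac12(y-e_1)^\top H_\xi(y-e_1)-r\xi w.$$

The function $G_\xi$ is affine in $\xi$. The eigenvalues of $H_\xi$ are $1\pm s(\sin^2\theta+\xi^2\cos^2\theta)^{1/2}$, which lie in $[1-s,1+s]$. Direct multiplication gives

$$H_{\pm1}\begin{pmatrix}-\tan\theta\\\pm1\end{pmatrix}=\begin{pmatrix}0\\\pm1\end{pmatrix}.\tag{C.6}$$

So $G_{\pm1}$ is minimized at $(1-r\tan\theta,\pm r)$. For general $\xi$, the minimizer lies within $r|\xi|/(1-s)$ of $e_1$.

On $\mathbb R^{2n}$, set

$$g(x,y)=\sum_jG_{\xi_j(x)}(y_j),\qquad f(y)=\sum_jf_0(y_j),$$

and let $\mathcal Y$ be a ball of radius $O(\sqrt n)$ containing all lower-level solutions.

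In the Yes case, (C.1) gives $F^*\le n\kappa_f/(2\alpha)$. In the No case, (C.5) and the triangle inequality give

$$F^*\ge\frac{n\kappa_f}2\Big(1-\frac{r\sqrt\delta}{1-s}\Big)^2$$

for small $\delta$. For small enough $\delta$ and large enough $n$, this exceeds $(\alpha-\epsilon)n\kappa_f/(2\alpha)+1$. Evaluating $F$ at an approximate solution only requires solving linear systems, and it decides the Label Cover instance. ∎

## D Proofs of Theorem 6, Corollary 7 and Theorem 8

### D.1 Proof of Theorem 6

The condition $\kappa_g<3+2\sqrt2$ is equivalent to $\theta<\pi/4$.

**(a)** Let $x$ be stationary and $x'$ optimal. Put $z=y^*(x)$, $a=\mathrm{Log}_zX$ and $e=\mathrm{Log}_zy^*(x')$. The claim is immediate if $a$ or $e$ is zero.

Otherwise, stationarity and (2.8) give $\langle a,H^{-1}\bar He\rangle\le0$. The angle between $e$ and $H^{-1}\bar He$ is at most $2\theta$, so the angle between $a$ and $e$ is at least $\pi/2-2\theta$. By (2.1),

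$$d(X,y^*(x'))\ge\|a-e\|\ge\|a\|\cos2\theta.$$

Squaring proves (a).

**(b) and (c)** By (C.6) and conjugation with isometries, any direction in the plane can be turned through exactly $\theta$, in either orientation, by a symmetric matrix with eigenvalues $1\pm s$. Let $e=(1,0)$. Choose such a matrix $B_1$ taking polar angle $0$ to $\theta$, and another, $B_0$, taking polar angle $2\theta$ to $\theta$. On $\mathcal X=[0,1]$, define

$$g(x,y)=\tfrac{1-x}2\,y^\top B_0y+\tfrac x2\,(y-e)^\top B_1(y-e).$$

Then $y^*(0)=0$ and $y^*(1)=e$. The derivative $(y^*)'(0)=B_0^{-1}B_1e$ has polar angle $2\theta$, and $F'(0)=-\langle X,(y^*)'(0)\rangle$.

If $\theta\le\pi/4$, take $0<\delta<2\theta$, put $\varphi=\pi/2-2\theta+\delta$, and let $X=(1,-\tan\varphi)$. The angle between $X$ and $(y^*)'(0)$ is $\pi/2+\delta$. Thus $F'(0)>0$ and $0$ is a strict local minimum. Its ratio is at least

$$\frac{F(0)}{F(1)}=\frac1{\cos^2(2\theta-\delta)}.$$

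Letting $\delta\to0$ proves (b).

If $\theta>\pi/4$, take $X=e$. Then $F'(0)>0$, $F(0)=1/2$ and $F(1)=0$, which proves (c). ∎

### D.2 Proof of Corollary 7

Projection onto $\mathcal Y$ does not increase the distance to any $A_i$, so every barycenter lies in $\mathcal Y$. Assumptions 1 and 2 therefore hold with $\mu_g=\mu_f=l_f=1$ and $l_g=\zeta$, and we have $\omega=0$. The bound on $\alpha$ follows from $t\coth t-1\le\min\{t^2/3,t\}$.

Condition on $\hat x$ and put $b=\mathrm{Bar}(\hat x)$. For $i\sim\hat x$, the vector $\mathrm{Log}_bA_i$ has mean zero and norm at most $D$. By (2.4),

$$\mathbb E\,d^2(b,\mathrm{Bar}(\tilde x))\le\mathbb E\Big\|\sum_i\tilde x_i\,\mathrm{Log}_bA_i\Big\|^2\le\frac{D^2}k.$$

Corollary 3(b) and Minkowski's inequality complete the proof. ∎

### D.3 Proof of Theorem 8

Set Cover is NP-hard to approximate within any constant factor (Bellare et al., 1993). We reduce from it, using hyperbolic factors that charge a constant for every weight above a small threshold.

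**A hyperbolic block.** The positive definite $2\times2$ matrices of determinant one form a hyperbolic plane. Its distance satisfies $d=\sqrt2\,d_H$, where $\cosh d_H(A,B)=\frac12\operatorname{tr}(A^{-1}B)$. Put $b=\ln2$ and

$$B^\pm=\begin{pmatrix}2\cosh R&\pm\sinh R\\\pm\sinh R&\frac12\cosh R\end{pmatrix},\qquad\text{so that }d_H(B^+,B^-)=2R.$$

Let $Y(\xi)$ be the barycenter of $I,B^+,B^-$ with weights $1-\xi,\xi/2,\xi/2$. Conjugation by $\operatorname{diag}(1,-1)$ preserves this weighted set, so $Y(\xi)=\operatorname{diag}(e^v,e^{-v})$. Here $v$ minimizes

$$(1-\xi)v^2+\xi\Lambda(v)^2,\qquad\text{where }\cosh\Lambda(v)=\cosh R\cosh(v-b).$$

Hence $0\le v\le b$ and $d_H(I,Y(\xi))=v$. Since $\Lambda\ge R$ and $|\Lambda'(v)|\ge\tanh|v-b|$, the optimality condition gives

$$(1-\xi)v\ge\xi R\tanh(b-v).$$

As $\tanh(b/2)=1/3$ and $b/2<2/3$, we conclude that

$$d_H(I,Y(\xi))\le b\ \text{ always},\qquad d_H(I,Y(\xi))\ge b/2\ \text{ if }\xi R\ge2.\tag{D.1}$$

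If $B^\pm$ instead have weights $x^\pm$ with sum $\xi$, then (2.4) and (2.1) show that the barycenter $Y$ satisfies

$$d_H(Y,Y(\xi))\le R\,|x^+-x^-|.\tag{D.2}$$

**The instance.** Let $S_1,\dots,S_n$ cover a universe $\Omega$, and let $k^*$ be the minimum size of a cover. Set

$$\beta=\frac1{n(|\Omega|+1)},\qquad R=\frac{6n}\beta\,b\ \ge\ \frac{4n}\beta.$$

Choose a polynomially bounded integer multiple $W$ of $1/\beta$ such that

$$\delta:=\frac{\sqrt{2Cn}}W\le\min\Big\{\frac\beta2,\ \frac b{4R}\Big\}.$$

We use block diagonal matrices. They have one $2\times2$ block and one scalar block for each $j\in[n]$, and one scalar block for each $e\in\Omega$. Unspecified blocks are the identity. The data are:

- For each $j$, two matrices $A_j^\pm$. They have $B^\pm$ in the $2\times2$ block $j$, the entry $2^{\pm W}$ in scalar block $j$, and $2^W$ in each scalar block $e\in S_j$.
- For each $e\in\Omega$, a matrix $A_e$ with $2^{-W}$ in scalar block $e$.
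- The identity matrix.

The target $X$ has $2^{W\beta}$ in every scalar block $e\in\Omega$. All entries are rational numbers of polynomial bit length.

These block matrices lie in a totally geodesic product of hyperbolic planes and lines, so barycenters can be computed block by block. Let $\xi_j=x_j^++x_j^-$, and let $Y_j$ be the $j$th $2\times2$ block of $\mathrm{Bar}(x)$. Then

$$F(x)=\sum_jd_H^2(I,Y_j)+\frac{W^2b^2}2\bigg[\sum_j(x_j^+-x_j^-)^2+\sum_{e\in\Omega}\Big(\sum_{j:\,e\in S_j}\xi_j-x_e-\beta\Big)^2\bigg].$$

**From a cover to weights.** Given a minimum cover $\mathcal J$, set $x_j^\pm=\beta/2$ for $j\in\mathcal J$, and zero otherwise. Set

$$x_e=\beta\big(|\{j\in\mathcal J:e\in S_j\}|-1\big).$$

These weights are nonnegative and sum to at most one. Put the remaining weight on the identity. The bracket vanishes, so (D.1) gives $F^*\le b^2k^*$.

**From weights to a cover.** Suppose $F(x)\le CF^*$. Then $F(x)\le Cb^2n$, so each squared term in the bracket is at most $\delta^2$. In particular, $\sum_{j:e\in S_j}\xi_j\ge\beta/2$ for every $e$. It follows that

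$$\mathcal J=\{j:\xi_j\ge\beta/(2n)\}$$

is a cover. For $j\in\mathcal J$ we have $\xi_jR\ge2$, so (D.1) and (D.2) give

$$d_H(I,Y_j)\ge b/2-R\delta\ge b/4.$$

Therefore $|\mathcal J|\,b^2/16\le F(x)\le Cb^2k^*$. We have found a cover of size at most $16Ck^*$, which proves the theorem. ∎
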